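\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,enumitem,a4wide}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{leftmargin=*,label=(\roman*)}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rti}{{}^{\rho}\widetilde{\mathbb{R}}}
\newcommand{\gsf}{{}^{\rho}\mathcal{GC}^{\infty}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\ddt}{\frac{\dd}{\dd t}}

\begin{document}

\title[The weak Pontryagin principle for generalized functions]{A short proof of the weak Pontryagin principle for generalized functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

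\begin{abstract}
We give a short proof of the weak Pontryagin maximum principle of Frederico, Giordano, Bryzgalov and Lazo for generalized smooth functions. The principle concerns interior local minimizers of problems with free right endpoint, under a bound that keeps the state in a given ball. The proof expands the Hamiltonian once and moves the control in one direction. It uses no linearized state equation, no Gr\"onwall inequality and no approximate identity. The length of the time interval times the Lipschitz constant of the state equation, infinitesimal in the original theorem, need only be at most $1/2$. We also derive briefly the higher-order Euler--Lagrange, D'Alembert and du Bois-Reymond equations and the two Noether theorems of the same authors.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction: optimal control with singular data}

A controlled system may receive an impulse, cross an interface or have a parameter switched. Its cost and its dynamics then contain Dirac and Heaviside functions, and these have to be multiplied and composed with the unknown trajectory. Distribution theory does not provide such operations. Colombeau algebras \cite{Col} provide the products, and Konjik, Kunzinger and Oberguggenberger \cite{KKO} founded a calculus of variations on them. \emph{Generalized smooth functions} (GSF) \cite{GKV15,GKV} can also be composed freely. Their first-order calculus of variations is due to Lecke, Luperi Baglini and Giordano \cite{LLG}.

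Frederico, Giordano, Bryzgalov and Lazo \cite{FGBL} extended this theory to higher-order Lagrangians and to optimal control. The result of \cite{FGBL} with the longest proof, which we take as its main theorem, is the weak Pontryagin maximum principle \cite[Cor.~64]{FGBL}. It states that $\partial_u\Ham=0$ along an interior locally optimal control, for a problem with free right endpoint whose state equation satisfies the hypotheses of a Picard--Lindel\"of theorem. Theirs is the only proof for GSF known to us. It solves the linearized state equation, uses Gr\"onwall's inequality to compare the perturbed state with that solution to second order, and builds a first variation from incremental ratios. The adjoint variable then removes the linearized state again, and a fundamental lemma, proved with approximate identities, concludes. Standard proofs for ordinary functions also differentiate the state, with respect to the control \cite{Tre} or to a needle variation \cite{Tau}.

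The main aim of this paper is a proof in which the state is never differentiated with respect to the control. Let $g$ be $\partial_u\Ham$ along the optimal control $v$. One Taylor expansion of the Hamiltonian shows that the cost $I$ satisfies
\[
0\le I[v-hg]-I[v]=-h\int|g|^2+O(h^2).
\]
Since $h$ can be any high power of the basic infinitesimal, $\int|g|^2=0$. The primitive of $|g|^2$ is then trapped between $0$ and $0$, so $g=0$. All that we need to know about the perturbed state is that it moves by $O(h)$, and this takes one inequality. The argument also works under a weaker Lipschitz hypothesis than that of \cite{FGBL}, see Rem.~\ref{rem:compare}.

The ingredients have classical origins. Expressing the increment of the cost through the Hamiltonian is the method of Rozonoer \cite{Roz}; see \cite{PS} for recent developments. The direction $-g$ is that of the gradient method \cite{Kel}. Powers of an infinitesimal are used as increments in \cite[Lem.~1.1, Prop.~2.1]{KKO}, and generalized ODE are solved through their representatives in \cite{EG}. Our contribution is to combine these ideas over a partially ordered ring with zero divisors, so that all the intermediate steps listed above become unnecessary. For the conservation laws we claim no new idea: we follow Noether's computation \cite{Noe,Olv} and its Hamiltonian form \cite{Dju,FGBL}.

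Sec.~\ref{sec:basic} recalls the calculus of GSF. Sec.~\ref{sec:cv} obtains the higher-order equations and Noether's theorem from a single identity. Sec.~\ref{sec:oc}, which does not depend on Sec.~\ref{sec:cv} except in a remark, treats optimal control; the main result is Thm.~\ref{thm:main}. Sec.~\ref{sec:ex} gives an example. The only facts on GSF that we quote without proof are the elementary rules of Thm.~\ref{thm:calculus}. In particular, we prove the existence of the state and of the adjoint variable. Statement numbers in \cite{FGBL,LLG} refer to the arXiv versions.

\section{Basic notions}\label{sec:basic}

\subsection{The ring of scalars}

Fix a net $(\rho_\eps)_{\eps\in(0,1]}$ in $(0,1]$ that tends to $0$ as $\eps\to0^+$. A real net $(x_\eps)$ is \emph{moderate} if $x_\eps=O(\rho_\eps^{-N})$ for some $N\in\N$, and \emph{negligible} if $x_\eps=O(\rho_\eps^{n})$ for all $n\in\N$. The ring $\rti$ consists of the classes $[x_\eps]$ of moderate nets modulo negligible ones. Put $\dd\rho:=[\rho_\eps]$. We write $x\le y$ if $x_\eps\le y_\eps$ for suitable representatives, and $x<y$ if $y-x\ge\dd\rho^n$ for some $n$. Thus every $x>0$ is invertible. Euclidean norms, operator norms and minima are computed for each $\eps$. By the definition of negligible net,
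\begin{equation}\label{eq:zero}
|x|\le C\,\dd\rho^n\ \text{ for a fixed }C\in\rti\text{ and all large }n\quad\Longrightarrow\quad x=0,
\end{equation}
and $|x|^2=0$ implies $x=0$.

The balls of radius $r>0$ generate the \emph{sharp topology} of $\rti^n$, to which all topological terms refer. We set $[a,b]:=\{t\in\rti\mid a\le t\le b\}$, and the segment from $x$ to $y$ is $\{x+\theta(y-x)\mid\theta\in[0,1]\}$. Let $K_\eps\subseteq\R^n$ be nonempty compact sets with $\max_{x\in K_\eps}|x|$ moderate. The set $K=[K_\eps]$ of points having a representative $x_\eps\in K_\eps$ is called \emph{functionally compact}. It is \emph{solid} if its interior is dense in it. Intervals $[a,b]$ with $a<b$ and closed balls are solid and functionally compact, and both properties pass to finite products.

\subsection{Generalized smooth functions and their calculus}

\begin{defn}
Let $X\subseteq\rti^n$ and $Y\subseteq\rti^d$. A map $f:X\to Y$ is a GSF, written $f\in\gsf(X,Y)$, if there are $f_\eps\in\mathcal{C}^\infty(\R^n,\R^d)$ such that, for every representative $(x_\eps)$ of every $x\in X$, all the nets $(\partial^\alpha f_\eps(x_\eps))$ are moderate and $f(x)=[f_\eps(x_\eps)]$.
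\end{defn}

This is equivalent to the definition used in \cite{FGBL}, by \cite[Thm.~8]{LLG}. For the following rules see \cite{GKV15,GKV} and \cite[Sec.~2]{LLG}.

\begin{thm}\label{thm:calculus}\leavevmode
\begin{enumerate}
\item GSF are continuous. They are closed under sums, products and composition, and under division by a GSF with invertible values.
\item If the interior of $X$ is dense in $X$, then $\partial^\alpha f(x):=[\partial^\alpha f_\eps(x_\eps)]$ is a GSF independent of all representatives. Hence the product rule, the chain rule and the symmetry of mixed derivatives hold.
\item If $a<b$ and $f\in\gsf([a,b],\rti^d)$, then $\int_a^tf:=\bigl[\int_{a_\eps}^{t_\eps}f_\eps\bigr]$ is the unique GSF on $[a,b]$ that vanishes at $a$ and has derivative $f$.
\end{enumerate}
\end{thm}

We differentiate only on domains with dense interior.

\begin{lem}\label{lem:bounds}
Let $f$ be a GSF defined by the net $(f_\eps)$.
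\begin{enumerate}
\item On a functionally compact subset $[K_\eps]$ of its domain, $|f|$ attains the maximum $\|f\|_0:=[\max_{K_\eps}|f_\eps|]$. If this subset is $[a,b]$, with $a<b$, then $|\int_a^bf|\le(b-a)\|f\|_0$.
\item Let the domain contain the segment from $x$ to $y$. If $|\dd f|\le C$ on the segment, then $|f(y)-f(x)|\le C|y-x|$. If $|\dd^2f|\le C$ on it, then $|f(y)-f(x)-\dd f(x)(y-x)|\le C|y-x|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Points at which the $|f_\eps|$ are maximal on $K_\eps$ represent a point of $[K_\eps]$. Likewise, points at which the $|\dd^jf_\eps|$ are maximal on the segments from $x_\eps$ to $y_\eps$ represent a point of the segment from $x$ to $y$. Now apply the classical inequalities for each $\eps$.
\end{proof}

For a GSF on $[a,b]$ we put $\|f\|_k:=\max_{i\le k}\|f^{(i)}\|_0$. The next lemma is a case of \cite[Lem.~38]{FGBL}, with a direct proof.

\begin{lem}\label{lem:square}
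If $a<b$, $f\in\gsf([a,b],\rti^d)$ and $\int_a^b|f|^2=0$, then $f=0$.
\end{lem}

\begin{proof}
Put $G(t):=\int_a^t|f|^2$. Choosing $a_\eps\le t_\eps\le b_\eps$, we see that $0\le G(t)\le G(b)=0$. Hence $G=0$ and $|f|^2=\dot G=0$.
\end{proof}

From now on $t_1<t_2$ are fixed in $\rti$ and $T:=t_2-t_1$. An integral without limits is taken over $[t_1,t_2]$.

\section{Higher-order calculus of variations for generalized functions}\label{sec:cv}

Let $m\ge1$, $L\in\gsf([t_1,t_2]\times\rti^{d(m+1)},\rti)$ and $q\in\gsf([t_1,t_2],\rti^d)$. Write $[q]^m(t):=(t,q(t),\dots,q^{(m)}(t))$, $J[q]:=\int L[q]^m$ and
\[
L_i:=\partial_{i+2}L[q]^m,\qquad \psi^j:=\sum_{i=0}^{m-j}(-1)^i\frac{\dd^i}{\dd t^i}L_{i+j}\qquad(0\le i,j\le m).
\]
Differentiation under the integral sign for each $\eps$ gives the first variation
\[
\delta J(q;h):=\frac{\dd}{\dd s}J[q+sh]\Big|_{s=0}=\int\sum_{i=0}^mL_i\cdot h^{(i)} .
\]

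\begin{defn}
The curve $q$ is a \emph{weak extremal} if $\delta J(q;h)=0$ for every GSF $h$ such that $h,\dots,h^{(m-1)}$ vanish at $t_1$ and $t_2$. Call $h$ \emph{flat} if it vanishes there together with all its derivatives. Given $Q\in\gsf([t_1,t_2]\times\rti^{d(m+1)},\rti^d)$, we say that $q$ satisfies \emph{D'Alembert's principle with forces $Q$} if $\delta J(q;h)=\int Q[q]^m\cdot h$ for all flat $h$.
\end{defn}

A local minimizer of $J$ with fixed boundary values is a weak extremal. Indeed, Lem.~\ref{lem:bounds} gives $|J[q+sh]-J[q]-s\,\delta J(q;h)|\le Cs^2$ for $|s|\le1$, and we can take $s=\pm\dd\rho^n$ and use \eqref{eq:zero}.

\subsection{Euler--Lagrange, D'Alembert and du Bois-Reymond equations}

\begin{lem}\label{lem:fund}
If $f\in\gsf([t_1,t_2],\rti^d)$ and $\int f\cdot h=0$ for all flat $h$, then $f=0$.
\end{lem}

\begin{proof}
Let $t_1<t_0<t_2$ and $\delta:=\min(t_0-t_1,t_2-t_0)$. Take a smooth $\chi$ with compact support in the real interval $(-1,1)$ and $\chi(0)=1$, and put $\beta(t):=\chi((t-t_0)/\delta)$. Then $h:=\beta^2f$ is flat, so $\beta f=0$ by Lem.~\ref{lem:square}, and $f(t_0)=0$. Such points $t_0$ are dense and $f$ is continuous.
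\end{proof}

Set $\psi^{m+1}:=0$. Then $L_i=\psi^i+\dot\psi^{i+1}$ for $0\le i\le m$. By the product rule, every $\rti^d$-valued GSF $h$ on $[t_1,t_2]$, or on an open subset of it, therefore satisfies Lagrange's identity
\begin{equation}\label{eq:lagrange}
\sum_{i=0}^mL_i\cdot h^{(i)}=\psi^0\cdot h+\ddt\sum_{i=1}^m\psi^i\cdot h^{(i-1)}.
\end{equation}

\begin{thm}[{\cite[Cor.~45, Cor.~46, Thm.~47]{FGBL}}]\label{thm:EL}
If $q$ satisfies D'Alembert's principle with forces $Q$, then $\psi^0=Q[q]^m$. If $q$ is a weak extremal, then the Euler--Lagrange equation $\psi^0=0$ holds, and
\[
\ddt\Bigl(L[q]^m-\sum_{i=1}^m\psi^i\cdot q^{(i)}\Bigr)=\partial_1L[q]^m .
\]
\end{thm}

\begin{proof}
For flat $h$, integrating \eqref{eq:lagrange} gives $\delta J(q;h)=\int\psi^0\cdot h$. Lem.~\ref{lem:fund} yields the first claim and, with $Q=0$, the second. The last one is \eqref{eq:lagrange} for $h=\dot q$, whose left-hand side is $\ddt L[q]^m-\partial_1L[q]^m$.
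\end{proof}

\subsection{Higher-order Noether's theorem}

Let $P\subseteq\rti$ be an open neighbourhood of $0$. A \emph{deformation} of an open set $X$ is a GSF $P\times X\to X$ that is the identity of $X$ for $s=0$. Let $\tau$ and $\sigma$ be deformations of open sets $D\subseteq[t_1,t_2]$ and $S\subseteq\rti^d$, and assume that $\partial_t\tau$ has invertible values. The one-parameter groups of diffeomorphisms used in \cite{FGBL} have these properties. For a curve with $q(D)\subseteq S$, put
\begin{gather*}
\gamma_0(s,t):=\sigma(s,q(t)),\qquad\gamma_i:=\partial_t\gamma_{i-1}/\partial_t\tau,\\
\theta:=\partial_s\tau(0,\cdot),\qquad\eta^i:=\partial_s\gamma_i(0,\cdot).
\end{gather*}
We have $\gamma_i(0,\cdot)=q^{(i)}$. Differentiating $\gamma_i\,\partial_t\tau=\partial_t\gamma_{i-1}$ at $s=0$ gives
\begin{equation}\label{eq:eta}
\eta^i=\dot\eta^{i-1}-\dot\theta\,q^{(i)},
\end{equation}
which is the recursion that defines $\eta^i$ in \cite{FGBL}.

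\begin{thm}[{\cite[Thm.~53]{FGBL}}]\label{thm:noether}
Let $q$ be a weak extremal with $q(D)\subseteq S$, and assume the invariance condition $L(\tau,\gamma_0,\dots,\gamma_m)\,\partial_t\tau=L[q]^m$ on $P\times D$. Then, on $D$,
\[
\ddt\Bigl\{\sum_{i=1}^m\psi^i\cdot\eta^{i-1}+\Bigl(L[q]^m-\sum_{i=1}^m\psi^i\cdot q^{(i)}\Bigr)\theta\Bigr\}=0 .
\]
\end{thm}

\begin{proof}
Put $h:=\eta^0-\theta\dot q$. By \eqref{eq:eta} and induction, $h^{(i)}=\eta^i-\theta q^{(i+1)}$. So the quantity in braces is $\theta L[q]^m+\sum_{i=1}^m\psi^i\cdot h^{(i-1)}$. Differentiating the invariance condition at $s=0$, we get
\[
0=\theta\,\partial_1L[q]^m+\sum_{i=0}^mL_i\cdot\eta^i+\dot\theta\,L[q]^m=\ddt\bigl(\theta L[q]^m\bigr)+\sum_{i=0}^mL_i\cdot h^{(i)} .
\]
Now use \eqref{eq:lagrange} and $\psi^0=0$.
\end{proof}

\section{Optimal control problems}\label{sec:oc}

Let $H\subseteq\rti^d$ and $K\subseteq\rti^l$ be solid functionally compact sets, and assume that $H$ contains the closed ball $B$ of centre $q_1$ and radius $r>0$. Let $L$ and $\varphi$ be GSF on $[t_1,t_2]\times H\times K$ with values in $\rti$ and $\rti^d$. Denote by $M_K$ and $L_K$ the maxima of $|\varphi|$ and $|\partial_q\varphi|$ on $[t_1,t_2]\times B\times K$. Throughout this section we assume
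\begin{equation}\label{eq:hyp}
TM_K\le r,\qquad TL_K\le\tfrac12 .
\end{equation}
The set of controls is $\Adm:=\gsf([t_1,t_2],K)$, and the Hamiltonian is
\[
\Ham(t,q,u,p):=L(t,q,u)+p\cdot\varphi(t,q,u),\qquad p\in\rti^d .
\]
The \emph{state} $q^u$ and the \emph{adjoint variable} $p^u$ of $u\in\Adm$ are the GSF solutions of
\begin{align}
\dot q&=\varphi(t,q,u),&q(t_1)&=q_1,\label{eq:state}\\
\dot p&=-\partial_q\Ham(t,q^u,u,p),&p(t_2)&=0.\label{eq:adjoint}
\end{align}
The next two lemmas show that they are well defined. They take the place of the Picard--Lindel\"of and Gr\"onwall theorems that are stated without proof in \cite{FGBL}.

\begin{lem}\label{lem:absorb}
Let $y\in\gsf([t_1,t_2],\rti^d)$ vanish at $t_1$ or at $t_2$. If $|\dot y|\le|y|/(2T)+c$ on $[t_1,t_2]$, then $\|y\|_0\le2Tc$.
\end{lem}

\begin{proof}
By Lem.~\ref{lem:bounds}, $\|y\|_0\le T\|\dot y\|_0\le\frac12\|y\|_0+Tc$.
\end{proof}

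\begin{lem}\label{lem:cauchy}
Let $Y\subseteq\rti^d$ contain the closed ball $B'$ of centre $y_0$ and radius $R>0$. Let $F\in\gsf([t_1,t_2]\times Y,\rti^d)$ satisfy $T|F|\le R$ and $T|\partial_yF|\le\frac12$ on $[t_1,t_2]\times B'$, and let $t_0\in\{t_1,t_2\}$. Then exactly one $y\in\gsf([t_1,t_2],Y)$ solves $\dot y=F(t,y)$, $y(t_0)=y_0$, and it takes values in $B'$.
\end{lem}

\begin{proof}
After translations and possibly a reversal of time, $t_0=t_1=0$ and $y_0=0$. Choose representatives $T_\eps,R_\eps>0$ and a net $(F_\eps)$ defining $F$. Let $B_\eps\subseteq\R^d$ be the closed ball of centre $0$ and radius $R_\eps$. Let $M_\eps$ be the larger of $R_\eps/T_\eps$ and the maximum of $|F_\eps|$ on $[0,T_\eps]\times B_\eps$. Then $[M_\eps]=R/T$ by Lem.~\ref{lem:bounds}.

\emph{Existence.} Fix a compactly supported smooth $\chi$ on $\R^d$ that equals $1$ on the ball of radius $2$. The field $\chi(F_\eps/M_\eps)F_\eps$ is bounded by a constant multiple of $M_\eps$. So its classical solution $y_\eps$ with $y_\eps(0)=0$ exists on $\R$ and has a moderate Lipschitz constant. On $[0,T_\eps]\times B_\eps$ the field has norm at most $M_\eps$, so $y_\eps$ stays in $B_\eps$ from time $0$ to time $R_\eps/M_\eps\le T_\eps$. The net $R_\eps/M_\eps$ represents $T$. Hence $y(t):=[y_\eps(t_\eps)]$ is well defined and lies in $B'$ for every $t=[t_\eps]\in[0,T]$.

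Since $|F(t,y(t))|\le R/T$, we have $|F_\eps(t_\eps,y_\eps(t_\eps))|<2M_\eps$ for small $\eps$, and so $\dot y_\eps=F_\eps(\cdot,y_\eps)$ near $t_\eps$. For $k\ge1$, it follows that $y_\eps^{(k)}(t_\eps)$ is a fixed polynomial in $F_\eps$ and its partial derivatives at $(t_\eps,y_\eps(t_\eps))$, and is therefore moderate. Thus $y$ is a GSF solution.

\emph{Uniqueness.} Let $z$ be any solution, defined by a net with $z_\eps(0)=0$. By Lem.~\ref{lem:bounds}, the maximum $n_\eps$ of $|\dot z_\eps-F_\eps(\cdot,z_\eps)|$ on $[0,T_\eps]$ is negligible. As above, $z_\eps$ stays in $B_\eps$ up to the time $R_\eps/(M_\eps+n_\eps)$, which represents $T$. So $z$ takes values in $B'$. Hence $|\dot y-\dot z|\le|y-z|/(2T)$, and $y=z$ by Lem.~\ref{lem:absorb}.
\end{proof}

By \eqref{eq:hyp}, Lem.~\ref{lem:cauchy} applies to \eqref{eq:state} with $Y=H$ and $R=r$; in particular $q^u$ takes values in $B$. The right-hand side of \eqref{eq:adjoint} is $-\partial_qL-(\partial_q\varphi)^{\mathrm T}p$, so the lemma applies to it with $Y=\rti^d$ and $R=2T\|\partial_qL\|_0+1$.

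\subsection{Weak Pontryagin Maximum Principle}

\begin{defn}
The \emph{cost} of $u\in\Adm$ is $I[u]:=\int L(\cdot,q^u,u)$. A control $v\in\Adm$ is \emph{interior} if, for some $\kappa>0$, every $u\in\gsf([t_1,t_2],\rti^l)$ with $\|u-v\|_0<\kappa$ belongs to $\Adm$. It is a \emph{local minimizer} if, for some $k\in\N$ and $\kappa'>0$, we have $I[v]\le I[u]$ for all $u\in\Adm$ with $\|u-v\|_k<\kappa'$.
\end{defn}

Below, $O(h^j)$ denotes a quantity bounded in norm by $C|h|^j$, where $C\in\rti$ may be infinite but depends on neither $h$ nor $t$.

\begin{lem}\label{lem:increment}
Let $v\in\Adm$ be interior, put $g:=\partial_u\Ham(\cdot,q^v,v,p^v)$, and let $w\in\gsf([t_1,t_2],\rti^l)$. Then there is $h_0>0$ such that, for $|h|\le h_0$, we have $v+hw\in\Adm$ and
\begin{equation}\label{eq:increment}
I[v+hw]-I[v]=h\int g\cdot w+O(h^2).
\end{equation}
\end{lem}

\begin{proof}
Take $h_0:=\kappa/(1+\|w\|_0)$, and write $u:=v+hw$, $q:=q^v$, $p:=p^v$, $y:=q^u-q$. The segments used below lie in $[t_1,t_2]\times B\times K$, because $B$ is convex and $v+\theta hw\in\Adm$ for $\theta\in[0,1]$. On this set, the derivatives of $\varphi$ and of $(t,x,k)\mapsto\Ham(t,x,k,p(t))$ are bounded by Lem.~\ref{lem:bounds}.

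Changing first the state and then the control in $\dot y=\varphi(t,q+y,u)-\varphi(t,q,v)$ gives $|\dot y|\le L_K|y|+O(h)$. Hence $y=O(h)$ by Lem.~\ref{lem:absorb}. The definition of $\Ham$, Taylor's inequality and \eqref{eq:adjoint} now give
\begin{align*}
L(t,q^u,u)-L(t,q,v)+p\cdot\dot y&=\Ham(t,q+y,v+hw,p)-\Ham(t,q,v,p)\\
&=-\dot p\cdot y+h\,g\cdot w+O(h^2).
\end{align*}
Integrate. The terms $p\cdot\dot y+\dot p\cdot y$ contribute nothing, because $y(t_1)=0$ and $p(t_2)=0$.
\end{proof}

\begin{thm}[Weak Pontryagin Maximum Principle]\label{thm:main}
Assume \eqref{eq:hyp}. If $v\in\Adm$ is an interior local minimizer of $I$, then $(q,u,p)=(q^v,v,p^v)$ solves on $[t_1,t_2]$ the system
\begin{equation}\label{eq:WPS}\tag{WPS}
\dot q=\partial_p\Ham,\qquad\dot p=-\partial_q\Ham,\qquad\partial_u\Ham=0,\qquad q(t_1)=q_1,\qquad p(t_2)=0,
\end{equation}
where the derivatives of $\Ham$ are evaluated at $(t,q,u,p)$. Moreover, every GSF solution $(q,u,p)$ of \eqref{eq:WPS} with values in $H\times K\times\rti^d$ satisfies $(q,p)=(q^u,p^u)$.
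\end{thm}

\begin{proof}
Apart from $\partial_u\Ham=0$, the system is \eqref{eq:state}--\eqref{eq:adjoint}. So the last claim is the uniqueness in Lem.~\ref{lem:cauchy}, and it remains to prove that $g=0$. In \eqref{eq:increment} take $w=-g$ and $h=\dd\rho^n$. For all large $n$ we have $h\le h_0$ and $\|hg\|_k<\kappa'$, so the left-hand side is $\ge0$. Dividing by $h$, we obtain
\[
0\le\int|g|^2\le C\,\dd\rho^n\qquad\text{for all large }n .
\]
Thus $\int|g|^2=0$ by \eqref{eq:zero}, and $g=0$ by Lem.~\ref{lem:square}.
\end{proof}

\begin{rem}\label{rem:compare}\leavevmode
\begin{enumerate}
\item The standing assumptions of \cite[Sec.~4]{FGBL} are $TM_K\le r$ and $(TL_K)^n\to0$ in the sharp topology. The second gives $(TL_K)^n\le\dd\rho$ for some $n\ge1$, hence $TL_K\le\dd\rho^{1/n}\le\frac12$. So Thm.~\ref{thm:main} contains \cite[Cor.~64]{FGBL}. The initial condition is printed there as $q(t_1)=0$, but the state $q^v$ is defined there, as here, by $q(t_1)=q_1$.
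\item Formula \eqref{eq:increment} also shows that the first variation of $I$ at an interior control exists and equals $\int g\cdot w$. By Lem.~\ref{lem:fund}, it vanishes for all flat $w$ if and only if $g=0$. This recovers \cite[Thm.~63]{FGBL}.
\end{enumerate}
\end{rem}

\subsection{Noether's principle for optimal control}

Let $(q,u,p)$ be a GSF solution of \eqref{eq:WPS}. Let $D\subseteq[t_1,t_2]$, $S\subseteq H$, $U\subseteq K$ and $A\subseteq\rti^d$ be open sets such that $(q,u,p)$ maps $D$ into $S\times U\times A$. Let $\tau,\sigma,\upsilon,\pi$ be GSF on $P\times D$, $P\times S$, $P\times U$, $P\times A$ that map into $D,S,U,A$ respectively and are the identity for $s=0$; here $P$ is an open neighbourhood of $0\in\rti$. Put $\theta:=\partial_s\tau(0,\cdot)$ and $\eta:=\partial_s\sigma(0,q(\cdot))$.

\begin{thm}[{\cite[Thm.~66, Thm.~70]{FGBL}}]
Along $(q,u,p)$ we have $\ddt\Ham=\partial_t\Ham$. If moreover
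\[
\Ham\bigl(\tau,\sigma(s,q),\upsilon(s,u),\pi(s,p)\bigr)\,\partial_t\tau-\pi(s,p)\cdot\partial_t\bigl(\sigma(s,q)\bigr)=\Ham(t,q,u,p)-p\cdot\dot q
\]
on $P\times D$, then $\ddt(\theta\Ham-p\cdot\eta)=0$ on $D$.
\end{thm}

\begin{proof}
By \eqref{eq:WPS}, $\ddt\Ham=\partial_t\Ham-\dot p\cdot\dot q+\dot q\cdot\dot p=\partial_t\Ham$. Differentiate the invariance condition at $s=0$. The coefficients of $\partial_s\upsilon$ and $\partial_s\pi$ are $\partial_u\Ham=0$ and $\partial_p\Ham-\dot q=0$. What remains is
\[
0=\theta\,\partial_t\Ham-\dot p\cdot\eta+\dot\theta\,\Ham-p\cdot\dot\eta=\ddt(\theta\Ham-p\cdot\eta).\qedhere
\]
\end{proof}

\section{An example}\label{sec:ex}

Let $f\in\gsf([0,\frac12],\rti)$ be arbitrary, for instance a Dirac delta at $t=\frac14$ embedded as in \cite{GKV}. Consider
\[
I[u]=\int_0^{1/2}\bigl(\tfrac12u^2+fq\bigr),\qquad\dot q=q+u,\qquad q(0)=0 .
\]
The adjoint problem $\dot p=-f-p$, $p(\frac12)=0$ does not involve the control, and its solution is $p(t)=\int_t^{1/2}e^{s-t}f(s)\,\dd s$. Take $H=K=[-r,r]$ with $r=\|p\|_0+1$. Then $M_K=2r$ and $L_K=1$, so \eqref{eq:hyp} holds. The assumption of \cite{FGBL} fails, because $2^{-n}$ does not tend to $0$ in the sharp topology.

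Since $\partial_u\Ham=u+p$, Thm.~\ref{thm:main} leaves $v=-p$ as the only possible interior local minimizer. Here the expansion in the proof of Lem.~\ref{lem:increment} can be computed exactly, and it gives $I[u]-I[v]=\frac12\int(u-v)^2$ for all $u\in\Adm$. So $v$ is indeed optimal.

\section{Conclusions}

For interior local minimizers with free right endpoint, and under \eqref{eq:hyp}, the weak Pontryagin principle for GSF follows from a first-order bound on the state and one Taylor expansion of the Hamiltonian. The structure of $\rti$ enters the optimality argument through two elementary facts: a number dominated by all powers of $\dd\rho$ is zero, and a GSF whose square has zero integral vanishes. As in \cite{FGBL}, terminal constraints, controls on the boundary of $K$ and the pointwise minimum condition of the strong principle are not treated.

\end{document}
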